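# Estimating the covariance of the limit empirical process under association: a short proof of the rates for the histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly stationary, associated, square integrable sequence with bounded marginal density. Under conditions linking the decay of its covariances to the number of estimated lags, Henriques and Oliveira obtained uniform almost sure rates for the histogram estimator of the covariance of the limit empirical process, and for the corresponding eigenvalues. We give a short proof of these results under the same hypotheses. It rests on a one-step recursion for the tail of a sum of associated indicators, derived directly from the definition of association. No blocks, generating functions, moment inequalities or comparisons with independent variables are needed.

**Keywords:** association, empirical process, histogram estimator, size biasing, almost sure rates.

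**AMS Subject Classification:** 62G05, 62G20, 62G30, 60E15.

## 1. Introduction

Let $X_n$, $n\ge1$, be a strictly stationary sequence with marginal distribution function $F$. Write $F_k(s,t)=\mathrm P(X_1\le s,\,X_{k+1}\le t)$ and $\varphi_k(s,t)=F_k(s,t)-F(s)F(t)$, for $k\ge0$. When the dependence is weak enough, the empirical process has a Gaussian limit with covariance

$$\Gamma(s,t)=\varphi_0(s,t)+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big).\tag{1.1}$$

Limit laws of statistics of Cramér–von Mises type depend on the eigenvalues of this kernel, which is the reason for estimating it. We deal with variables that are *associated* in the sense of Esary, Proschan and Walkup [8]: any two square integrable, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

This estimation problem was treated by Franche [9], with histograms and uniform marginals, and by Azevedo and Oliveira [2], with kernel estimators. Henriques and Oliveira [12] proved uniform almost sure rates for the histogram under assumptions (A1)–(A3) below. Their main result, Theorem 5.7 of [12], is the one we reprove, together with its consequence for the eigenvalues.

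The difficulty is to bound the tails of a sum of associated indicators. In [12] this is done by the method of Ioannides and Roussas [14]. The sum is cut into odd blocks, even blocks and a remainder, and the covariances between blocks are estimated. The generating function is then compared with that of independent blocks through an inequality from [6], and Hoeffding's lemma is applied. Other exponential inequalities under association are given by Douge [7] and by Xing, Yang and Liu [20]. One could also start from the moment inequalities of Birkel [3] or of Shao and Yu [19], but the work is then in the proofs of those inequalities.

We replace all of this by the observation that the tail $G(y)=\mathrm P(S\ge y)$ of such a sum satisfies

$$y\,G(y)\le \mathbb E(S)\,G(y-m)+\delta .\tag{1.2}$$

Here $m$ bounds the number of neighbours assigned to each summand, and $\delta$ is the total covariance between summands that are not neighbours. Iterating (1.2) gives the required bound.

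The recursion with $\delta=0$, and its iteration, are due to Arratia and Baxendale [1, Lemma 2.1 and Theorem 1.1]. They assume a bounded size bias coupling, a hypothesis brought into concentration by Ghosh and Goldstein [10]. Removing a neighbourhood of each summand is Chen's device for Poisson approximation [5]. Additive covariance errors for sums of associated indicators appear in Boutsikas and Koutras [4] and in Löwe and Vermet [16]. What we add is that association gives (1.2) with no coupling, and that (1.2) suffices for the results of [12].

## 2. Definitions and assumptions

The following is assumed throughout. Square integrability is implicit in [12], whose conditions are stated in terms of covariances.

**(A1)** The sequence $X_n$, $n\ge1$, is strictly stationary, associated and square integrable, and $X_1$ has a density bounded by $B_0$.

For $j\in\mathbb Z$ and integers $p\ge0$, put

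$$B=1+B_0,\qquad c_j=\mathrm{Cov}^{1/3}(X_1,X_{1+|j|}),\qquad u(p)=\sum_{j\ge p}c_j .$$

With $\widehat F_n$ the empirical distribution function, the estimators are

$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I\{X_i\le s,\ X_{i+k}\le t\},\qquad 
\widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-\widehat F_n(s)\widehat F_n(t),$$

$$\widehat\Gamma_n(s,t)=\widehat\varphi_{0,n}(s,t)+\sum_{k=1}^{q_n}\big(\widehat\varphi_{k,n}(s,t)+\widehat\varphi_{k,n}(t,s)\big),$$

where $q_n$ is a positive integer. Since $\widehat F_{0,n}(s,t)=\widehat F_n(s\wedge t)$, this is the estimator (2.4) of [12]. The remaining hypotheses of that article are as follows.

**(A2)** There are positive integers $a_n\to\infty$ and $p_n$, and a constant $C_1$, such that for large $n$ we have $a_n<p_n\le n-a_n$ and, with $r_n=\lfloor (n-1)/(2p_n)\rfloor$,

$$\frac1{n-a_n}\exp\Big(\frac{8r_n}{a_n}\Big)\sum_{i=p_n-a_n}^\infty\mathrm{Cov}^{1/3}(X_1,X_i)\le C_1.\tag{2.1}$$

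Moreover, $a_n^2\ln n/r_n\to0$.

**(A3)** $a_n=b_nq_n$, where $b_n\ge1$ and $b_n\,u(q_n+1)\to0$.

In [12], $b_n$ and $q_n$ are also required to be integers tending to infinity. Allowing $b_n=1$ lets us treat consistency and rates together.

Section 3 contains three elementary lemmas, and Section 4 proves (1.2) and the resulting tail bounds. The main theorem is Theorem 5.2, and the eigenvalues are treated in Section 6.

## 3. Notation and preliminary results

We write $\|\cdot\|$ for the supremum norm on $\mathbb R^2$, and set

$$D_n=\max_{0\le k\le n/2}\big\|\widehat F_{k,n}-F_k\big\|.$$

The lemmas of this section are known, and we prove them to keep the argument self-contained. The first is the comparison principle behind Newman's inequalities [17].

**Lemma 3.1.** *Let $U$, $V$, $U'-U$ and $V'-V$ be square integrable functions of a finite associated family, all nondecreasing or all nonincreasing. Then $0\le\mathrm{Cov}(U,V)\le\mathrm{Cov}(U',V')$.*

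**Proof.** We have $\mathrm{Cov}(U',V')=\mathrm{Cov}(U,V)+\mathrm{Cov}(U,V'-V)+\mathrm{Cov}(U'-U,V')$, and the three terms are nonnegative by association. ∎

Part a) of the next lemma is, up to the constant, Lemma 2.6 of Roussas [18]. Part b) combines it with Lebowitz's inequality [15].

**Lemma 3.2.** *Assume* (A1) *and let $s,t\in(-\infty,+\infty]$.*

a) *For all $i,j$, $\ 0\le\mathrm{Cov}\big(I\{X_i\le s\},I\{X_j\le t\}\big)\le Bc_{j-i}$. In particular, $\|\varphi_k\|\le Bc_k$.*

b) *For $k\ge0$, the variables $Y_i=I\{X_i\le s,\ X_{i+k}\le t\}$ are associated, and*
$$\mathrm{Cov}(Y_i,Y_j)\le B\,(2c_{j-i}+c_{j-i+k}+c_{j-i-k}).$$

**Proof.** a) Nonnegativity follows from association, and we may take $s,t$ finite. For $h>0$, let $g_s$ equal $1$ on $(-\infty,s]$, vanish on $[s+h,\infty)$, and be linear in between. Then $g_s(X_i)\ge I\{X_i\le s\}$, and the two expectations differ by at most $B_0h/2$. Both $g_s(x)$ and $-x/h-g_s(x)$ are nonincreasing in $x$, so Lemma 3.1 gives

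$$\mathrm{Cov}\big(I\{X_i\le s\},I\{X_j\le t\}\big)\le\mathrm{Cov}\big(g_s(X_i),g_t(X_j)\big)+B_0h\le \frac{c_{j-i}^3}{h^2}+B_0h .$$

Let $h\downarrow c_{j-i}$.

b) The $Y_i$ are nonincreasing functions of the $X_n$, hence associated. Put $Y_i'=I\{X_i\le s\}+I\{X_{i+k}\le t\}$. The difference $Y_i'-Y_i$ is the larger of these two indicators, so it is nonincreasing too. Thus $\mathrm{Cov}(Y_i,Y_j)\le\mathrm{Cov}(Y_i',Y_j')$ by Lemma 3.1. Expand the last covariance and apply a) to its four terms. ∎

The last lemma is the Glivenko–Cantelli discretization, also used in [11, 12]. As $F$ is continuous, there are points $-\infty=x_0<x_1<\dots<x_n=+\infty$ with $F(x_i)=i/n$.

**Lemma 3.3.** *Under* (A1), *for $0\le k<n$,*
$$\big\|\widehat F_{k,n}-F_k\big\|\le\max_{1\le i,j\le n}\big|\widehat F_{k,n}(x_i,x_j)-F_k(x_i,x_j)\big|+\frac2n .$$

**Proof.** On the cell $[x_{i-1},x_i]\times[x_{j-1},x_j]$, each of the two functions lies between its values at $(x_{i-1},x_{j-1})$ and $(x_i,x_j)$. For $F_k$ these values differ by at most $2/n$. Both functions vanish when an argument equals $x_0$. ∎

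## 4. Tail inequalities

The following lemma is the core of the proof. It does not use (A1).

**Lemma 4.1.** *Let $Y_1,\dots,Y_N$ be associated variables with values in $\{0,1\}$, with sum $S$, and let $\mu=\mathbb E(S)$. For each $i$, let $A_i\subset\{1,\dots,N\}$ have at most $m$ elements, where $m\ge1$, and put*
$$\delta=\sum_{i=1}^N\sum_{j\notin A_i}\mathrm{Cov}(Y_i,Y_j).$$
*Then, for every $x>0$,*
$$\mathrm P\big(|S-\mu|\ge2x\big)\le2\exp\Big(-\frac{x^2}{mN}\Big)+\frac{2\delta}{x}.$$

**Proof.** Let $G(y)=\mathrm P(S\ge y)$ and $S_i=\sum_{j\notin A_i}Y_j$, so that $S-m\le S_i\le S$. Fix $y>0$ and put $V_i=I\{S_i\ge y-m\}$. Then

$$I\{S\ge y\}\le V_i\le I\{S\ge y-m\}.$$

Because $S_i$ takes integer values, $S_i-V_i$ is a nondecreasing function of $S_i$. Lemma 3.1 therefore gives $\mathrm{Cov}(Y_i,V_i)\le\mathrm{Cov}(Y_i,S_i)$, and

$$\begin{aligned}
y\,G(y)&\le\mathbb E\big(S\,I\{S\ge y\}\big)\le\sum_i\mathbb E(Y_iV_i)\\
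&\le\sum_i\Big(\mathbb E(Y_i)\,\mathbb E(V_i)+\mathrm{Cov}(Y_i,S_i)\Big)\le\mu\,G(y-m)+\delta .
\end{aligned}$$

This is (1.2). With $\rho=\mu/(\mu+x)$, it implies

$$G(y)\le\rho\,G(y-m)+\frac{\delta}{\mu+x}\qquad\text{for } y\ge\mu+x .$$

Apply this successively at $y=\mu+2x-lm$, for $l=0,\dots,\lfloor x/m\rfloor$. There are more than $x/m$ steps, and $G\le1$, so

$$G(\mu+2x)\le\rho^{x/m}+\frac{\delta}{(\mu+x)(1-\rho)}=\rho^{x/m}+\frac\delta x .$$

If $\mu+x>N$, the left side is zero. Otherwise $\rho\le1-x/N\le e^{-x/N}$. In both cases $G(\mu+2x)\le e^{-x^2/(mN)}+\delta/x$.

For the lower tail, apply this bound to the variables $1-Y_i$, which are associated and have the same covariances. ∎

We now apply the lemma to the histogram, first at a point and then uniformly.

**Theorem 4.2.** *Assume* (A1). *Let $p\ge1$ and $n\ge2$ be integers, and let $\varepsilon>0$.*

a) *For $0\le k<n$ and $s,t\in(-\infty,+\infty]$,*
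$$\mathrm P\Big(\big|\widehat F_{k,n}(s,t)-F_k(s,t)\big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{(n-k)\varepsilon^2}{24p}\Big)+\frac{32B\,u(p)}{\varepsilon}.$$

b) *Uniformly in $s$, $t$ and $k\le n/2$,*
$$\mathrm P\Big(D_n\ge\varepsilon+\frac2n\Big)\le n^3\left(2\exp\Big(-\frac{n\varepsilon^2}{48p}\Big)+\frac{32B\,u(p)}{\varepsilon}\right).$$

**Proof.** a) Take $N=n-k$ and the variables $Y_i$ of Lemma 3.2 b). Let $A_i$ be the set of $j\le N$ for which at least one of $j-i$, $j-i+k$, $j-i-k$ has absolute value less than $p$. It has at most $6p$ elements.

Each of the four terms in Lemma 3.2 b), counting $c_{j-i}$ twice, has sum at most $2u(p)$ over $j\notin A_i$. Hence $\delta\le8BNu(p)$. Use Lemma 4.1 with $m=6p$ and $x=N\varepsilon/2$.

b) By Lemma 3.3, it is enough to add the bounds in a) over $n^2$ grid points and at most $n$ lags, each with $n-k\ge n/2$. ∎

## 5. Consistency and rates of convergence

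We first obtain a rate for $D_n$ under a single condition on the covariances.

**Theorem 5.1.** *Assume* (A1), *and let $p_n$ be positive integers with $u(p_n)=O(n^{-5})$. Then*
$$D_n=O\Big(\sqrt{p_n\ln n/n}\Big)\qquad a.s.$$

**Proof.** In Theorem 4.2 b) take $p=p_n$ and $\varepsilon=16\sqrt{p_n\ln n/n}\ge n^{-1/2}$. The bound is $2n^{-7/3}+O(n^{-3/2})$, which is summable. The Borel–Cantelli lemma gives the result. ∎

The passage from $D_n$ to the other estimators is deterministic. The lag $k=0$ shows that $|\widehat F_n-F|\le D_n$ everywhere, and so

$$\max_{0\le k\le n/2}\|\widehat\varphi_{k,n}-\varphi_k\|\le3D_n.\tag{5.1}$$

Suppose that $u(0)<\infty$ and $1\le q_n\le n/2$. By Lemma 3.2 a), the series (1.1) converges uniformly, and

$$\Big\|\sum_{k=1}^{q_n}\widehat\varphi_{k,n}-\sum_{k=1}^\infty\varphi_k\Big\|\le3q_nD_n+B\,u(q_n+1),\tag{5.2}$$

$$\|\widehat\Gamma_n-\Gamma\|\le9q_nD_n+2B\,u(q_n+1).\tag{5.3}$$

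We can now prove the main theorem.

**Theorem 5.2.** *Assume* (A1) *and* (A2). *Then, almost surely,*

a) $\displaystyle a_n\max_{0\le k\le a_n}\|\widehat F_{k,n}-F_k\|\longrightarrow0$ *and* $\displaystyle a_n\max_{0\le k\le a_n}\|\widehat\varphi_{k,n}-\varphi_k\|\longrightarrow0$.

*If* (A3) *also holds then, almost surely,*

b) $\displaystyle b_n\Big\|\sum_{k=1}^{q_n}\widehat\varphi_{k,n}-\sum_{k=1}^\infty\varphi_k\Big\|\longrightarrow0$;

c) $\displaystyle b_n\sup_{s,t\in\mathbb R}\big|\widehat\Gamma_n(s,t)-\Gamma(s,t)\big|\longrightarrow0$.

**Proof.** For large $n$, (A2) gives $a_n<n/2$ and $r_n/a_n\ge\ln n$. The sum in (2.1) is at least $u(p_n)$, so

$$u(p_n)\le C_1\,n\,e^{-8r_n/a_n}\le C_1n^{-7}.$$

In particular $u(0)<\infty$, and Theorem 5.1 applies. As $p_n/n\le1/(2r_n)$, we get

$$a_nD_n=O\Big(\sqrt{a_n^2\ln n/r_n}\Big)\longrightarrow0\qquad a.s.$$

Together with (5.1), this proves a). For b) and c), multiply (5.2) and (5.3) by $b_n$ and use (A3). ∎

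Part c) is Theorem 5.7 of [12], and part a) contains Theorems 5.1 and 5.2 there. Part b) gives Theorem 5.6, because $b_n\|\sum_{k>q_n}\varphi_k\|\le Bb_nu(q_n+1)\to0$. The choice $b_n=1$, $q_n=a_n$ satisfies (A3), since $u(0)<\infty$, and yields the consistency statements, Theorems 5.3 and 5.4 of [12].

Theorem 5.1 does not need (A2), so $p_n$ may be chosen from the covariances alone.

**Corollary 5.3.** *Assume* (A1), *and suppose that $\mathrm{Cov}(X_1,X_{k+1})\le a_0a^{-k}$ for some $a_0>0$ and $a>1$. Let $q_n=\lceil\kappa\ln n\rceil$, with $\kappa>0$. Then, almost surely,*
$$D_n=O\big(n^{-1/2}\ln n\big),\qquad\|\widehat\Gamma_n-\Gamma\|=O\big(n^{-1/2}(\ln n)^2+n^{-(\kappa\ln a)/3}\big).$$

**Proof.** Here $u(p)=O(a^{-p/3})$. Apply Theorem 5.1 with $p_n=\lceil15\ln n/\ln a\rceil$, and then (5.3). ∎

For $\kappa=1$ this implies the rate $n^{-\beta}\ln n$, with $\beta<\min\{1/3,(\ln a)/3\}$, of Corollary 5.8 in [12]. For $\kappa\ge3/(2\ln a)$ the error is $O(n^{-1/2}(\ln n)^2)$.

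Henriques and Oliveira returned to these rates in [13]. As we recall it, that article covers polynomial decay and, under geometric decay, obtains a rate for $\widehat F_{k,n}$ close to that of independent samples. We have not been able to consult its text, so we make no comparison with its proofs and claim no priority for the rates in Corollary 5.3.

## 6. Estimation of the eigenvalues

Fix a bounded interval $J$ of length $|J|>0$. A bounded, measurable, symmetric kernel $K$ defines a compact self-adjoint operator $\mathbb K$ on $L^2(J)$. Let $\lambda_1^+(K)\ge\lambda_2^+(K)\ge\cdots$ be its positive eigenvalues, repeated according to multiplicity and completed by zeros, and let $\lambda_i^-(K)=-\lambda_i^+(-K)$. We keep both signs because $\widehat\Gamma_n$, although symmetric, need not be nonnegative definite.

The following result contains Theorem 6.3 of [12]. It is deduced, as there, from Weyl's perturbation bound.

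**Theorem 6.1.** *Under* (A1), (A2) *and* (A3),
$$b_n\sup_{i\ge1}\big|\lambda_i^\pm(\widehat\Gamma_n)-\lambda_i^\pm(\Gamma)\big|\longrightarrow0\qquad a.s.$$

**Proof.** The min–max principle states that

$$\lambda_i^+(K)=\inf_H\ \sup\big\{\langle\mathbb Kf,f\rangle:\ f\in H,\ \|f\|_{L^2}=1\big\},$$

where $H$ runs over the closed subspaces of $L^2(J)$ of codimension $i-1$. By the Cauchy–Schwarz inequality, the quadratic forms of $\widehat\Gamma_n$ and $\Gamma$ differ by at most $|J|\,\|\widehat\Gamma_n-\Gamma\|$ on unit vectors. Hence, for every $i$ and both signs,

$$\big|\lambda_i^\pm(\widehat\Gamma_n)-\lambda_i^\pm(\Gamma)\big|\le|J|\,\|\widehat\Gamma_n-\Gamma\|.$$

Theorem 5.2 c) completes the proof. ∎

The last inequality also shows that, under the assumptions of Corollary 5.3, the rate given there for $\widehat\Gamma_n$ holds for the eigenvalues.
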